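# Sampling the Joint Exponential Mechanism for Private Top-$k$ in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a faster exact sampler for the joint exponential mechanism, which privately ranks the $k$ most frequent of $d$ items. Gillenwater, Joseph, Muñoz Medina and Ribero sample it in time $O(dk\log k+d\log d)$, and Wu and Zhang sample a truncated version in time $O(d+k^2\log(d)/\varepsilon)$. Our sampler takes expected time $O(d+k^{4/3}\log^3k)$ for every dataset and every $\varepsilon$. If $\varepsilon$ is first lowered by a public random amount of at most one percent, the expected time is $O(d+k\log^4k)$ for every dataset. This gives an $\varepsilon$-differentially private joint exponential mechanism whose running time is optimal up to logarithmic factors.

## 1 Introduction

In private top-$k$ selection, users contribute to the counts of $d$ items, and we must publish an ordered list of $k$ high-count items under differential privacy (DP) [DMNS06]. The mechanism Joint of Gillenwater et al. [GJMR22] chooses the whole list with one application of the exponential mechanism [MT07]. It was the most accurate pure DP method in their experiments, especially on data with large gaps between the top counts.

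Joint is expensive to run. The main theorem of [GJMR22] samples it in time $O(dk\log k+d\log d)$ and space $O(dk)$. The best later bound we know is $O(d+k^2\log(d)/\varepsilon)$ time and space, due to Wu and Zhang [WZ24], for a version with truncated loss. Both bounds are at least quadratic in $k$ when $\varepsilon=O(1)$.

### 1.1 Our Contributions

We remove the quadratic dependence on $k$ and the dependence on $\varepsilon$, and we sample the original distribution.

**Theorem 1.1** (Informal version of Theorem 3.11 and Corollary 3.12). *Joint can be sampled exactly in space $O(d+k\log d)$ with the following guarantees.*

1. *For every dataset and every $\varepsilon$, the expected time is $O(d+k^{4/3}\log^3d)$.*
2. *Fix $\gamma\in(0,1/2]$ and run Joint with a uniformly random parameter $\varepsilon'\in[(1-\gamma)\varepsilon,\varepsilon]$. This is $\varepsilon$-DP, and for every dataset the expected time is $O(d+k\log^4(d)/\gamma)$.*

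For constant $\gamma$, each $\log d$ can be replaced by $\log k$, because the term $d$ dominates when $d\ge k^2$. The second bound is then $O(d)$ for all $k\le d/\log^4d$. At constant $\varepsilon$, the bound of [WZ24] is $O(d)$ only for $k=O(\sqrt{d/\log d})$. Time $\Omega(d)$ is necessary, since a sampler must find a single very large count hidden among zeros.

For fixed $\varepsilon$ and worst-case data we do not reach nearly linear time. A recent convolution algorithm improves the first bound to $O(d+k^{4/3-c})$ for a constant $c>0$ (Appendix B). Appendix C shows that any exponent below $4/3$ beats exhaustive search for a maximum inner product problem, and that exponent $1$ would solve that problem in nearly linear time.

Our results are theoretical. We have not optimized constants or run experiments.

### 1.2 Related Work

From [GJMR22] we take the product formula for counting sequences and the plan of drawing a score before drawing a sequence. From [WZ24] we take the idea of merging all losses above $O(k\log(d)/\varepsilon)$, although we use it only in a proposal distribution. Both papers compute every sequence count exactly. We estimate the counts and then cancel the effect of the estimation error.

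Several of our tools adapt known ideas. The first estimator is a form of successive elimination [EMM06]. Its analysis under a random $\varepsilon'$ is in the spirit of the isolation lemma [MVV87] and smoothed analysis [ST04]. The second estimator uses Abrahamson's heavy/light method [Abr87] and a multipole-style decomposition [GR87]. Sampling has also been combined with exact convolutions in approximate pattern matching; see [FKN26].

Göbel et al. [GLMP24] make approximate samplers exact through a rarely executed slow computation. Bernoulli factories have been used for exact sampling by, among others, Flegal and Herbei [FH12] and Dughmi et al. [DHKN17]. Our correction step combines these two ideas.

## 2 Preliminaries

**Notation.** Let $d\ge2$ and $k\in[d]=\{1,\dots,d\}$. A dataset is given by its item counts, and each user adds at most one to each count. We label the items so that $c_1\ge\dots\ge c_k$ are the $k$ largest counts. A *sequence* $S=(s_1,\dots,s_k)$ always consists of distinct items. Its loss is
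$$\ell(S)=\max_{i\in[k]}(c_i-c_{s_i})\ge0 .$$

A mechanism is $\varepsilon$-DP if adding or removing one user changes the probability of any output event by a factor of at most $e^\varepsilon$.

**Definition 2.1** ([GJMR22]). $\mathrm{Joint}_\varepsilon$ outputs $S$ with probability proportional to $e^{-\lambda\ell(S)}$, where $\lambda=\varepsilon/2$.

**Lemma 2.2** ([GJMR22]). *$\mathrm{Joint}_\varepsilon$ is $\varepsilon$-DP. With probability at least $99/100$, its loss is at most $2(k\ln d+5)/\varepsilon$.*

**Model.** Like the earlier bounds, ours count operations on real numbers. Arithmetic, comparisons, rounding, $\exp$, $\ln$ and uniform random draws have unit cost. Unlike the earlier running times, ours is random and is bounded in expectation. Privacy refers to the output, and does not cover an observer of the running time (see [AR23]).

We use the following Bernoulli factory.

**Lemma 2.3** ([Hub16, Theorem 1]). *Let $C>1$. Given independent flips of a coin with unknown bias $p\le1/(2C)$, one can produce a flip with bias exactly $Cp$. This uses at most $19C$ flips in expectation and constant work per flip.*

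For $C\le1$, one flip suffices. We also need a concentration bound that keeps track of the size of rare errors.

**Lemma 2.4.** *Let $P_r\sim\mathrm{Poisson}(\rho\mu_r)$ be at most $m$ arbitrarily dependent variables, and let $0<s\le\rho$. There is a random variable $X\ge0$ with $\mathbb E e^X\le3m$ such that, for all $r$,*
$$|P_r/\rho-\mu_r|\le X/s+s\mu_r/\rho .$$

*Proof.* Put $Y_r=P_r/\rho-\mu_r$. Since $e^u-1-u\le u^2$ for $|u|\le1$, we have $\mathbb Ee^{\pm sY_r}\le e^{s^2\mu_r/\rho}$. Let $X$ be the maximum of $0$ and all the numbers $\pm sY_r-s^2\mu_r/\rho$. Then $\mathbb Ee^X\le1+2m$. ∎

## 3 A Faster Sampler for Joint

We round losses to $O(k\log d)$ integer *levels*. The sampler then has three steps.

1. **Estimate the number of sequences** at or below each level.
2. **Sample a level** from exactly the right distribution, although the estimates may be wrong.
3. **Sample a sequence** at or below that level, and undo the rounding by rejection.

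### 3.1 Rounding Losses to Levels

Set
$$M=2\lceil k\ln d\rceil,\qquad m=M+1,\qquad\Lambda=20\ln m .$$
Then $m\ge3$, $k\le M$ and $20<\Lambda=O(\log d)$. The levels are $0,\dots,M$.

Define rounded counts $x_j=\max(\lfloor\lambda c_j\rfloor,\lfloor\lambda c_k\rfloor-M)$. We select and sort the top $k$ items, and order the others by a counting sort on $x_j\in[x_k-M,x_k]$. This takes time $O(d+k\log d)$ and gives $x_1\ge\dots\ge x_d$. The levels of a pair and of a sequence are
$$v(i,j)=\min(x_i-x_j,M),\qquad v(S)=\max_{i\in[k]}v(i,s_i).$$

**Lemma 3.1.** *Every sequence satisfies $v(S)<\lambda\ell(S)+1$. If $v(S)<M$, then also $\lambda\ell(S)<v(S)+1$.*

*Proof.* For $i\le k$ we have $x_i=\lfloor\lambda c_i\rfloor$, and always $x_j\ge\lfloor\lambda c_j\rfloor$. Hence $v(i,j)<\lambda(c_i-c_j)+1$. If $v(i,j)<M$, then $x_j>x_k-M$. In that case $x_j=\lfloor\lambda c_j\rfloor$, so $\lambda(c_i-c_j)<v(i,j)+1$. ∎

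Let $n_i(r)=|\{j\ge i:v(i,j)\le r\}|\ge1$, and let $N(r)$ be the number of sequences with $v(S)\le r$. The next lemma is the counting argument of [GJMR22], applied to the rounded counts.

**Lemma 3.2.** *$N(r)=\prod_{i\le k}n_i(r)$. For any one level $r$, all the $n_i(r)$ can be computed in time $O(k)$, and a uniform sequence with $v(S)\le r$ can be drawn in time $O(d)$.*

*Proof.* Position $i$ must hold an item from the prefix $[i-1+n_i(r)]$. These prefixes grow with $i$, so exactly $n_i(r)$ choices remain once the earlier positions are filled.

We have $n_i(M)=d-i+1$. For $r<M$, we must count the items with $x_j\ge x_i-r$. A two-pointer scan of the top $k$ items handles thresholds above $x_k$. The prefix sums from the counting sort handle the other thresholds.

To sample, start from the array $(1,\dots,d)$. For $i=1,\dots,k$, swap entry $i$ with a uniform entry among positions $i,\dots,i-1+n_i(r)$. These positions hold exactly the remaining choices. ∎

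Define
$$f(r)=\ln N(r),\qquad\psi(r)=f(r)-r,\qquad w(r)=e^{\psi(r)},\qquad Z=\sum_r w(r).$$
Our target distribution on levels is $\pi=w/Z$. The function $f$ is nondecreasing, with values in $[0,M/2]$. Computing one weight costs $O(k)$, so computing all of them costs $O(km)$. This is the quadratic cost we must avoid.

Let $r^*$ be the smallest maximizer of $\psi$, and let $g(r)=\psi(r^*)-\psi(r)$. Since $\psi(0)\ge0$ and $\psi(M)\le-M/2$, we have $g(M)\ge M/2$ and $r^*<M$. For an interval $I$ of levels, define $r_I$ and $g_I$ in the same way, maximizing only over $I$.

### 3.2 Estimating the Number of Sequences

**Definition 3.3.** An *estimate* is a real function $h$ on a nonempty interval $I$ of levels, extended by $-\infty$ elsewhere. Write $\hat r$ for its smallest maximizer. The estimate is *accurate* if $I$ contains every level with $g(r)\le\Lambda$ and, for some number $C$,
$$|h(r)-\psi(r)-C|\le1+g(r)/\Lambda\qquad\text{for all }r\in I.$$
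The *risk* of a random estimate is $\mathbb E\big[e^{g(\hat r)}\mathbf 1\{h\text{ is not accurate}\}\big]$.

Risk charges each failure by the factor by which it misses the largest weight. Section 3.3 needs this to obtain exact samples.

We give two estimators of small risk. Both end with a bound of the form
$$|h(r)-\psi(r)-C|\le\frac12+\frac{X}{4\Lambda}+\frac{g_I(r)}{8\Lambda}\qquad(r\in I),\tag{1}$$
where $X\ge0$ and $\mathbb Ee^X\le3m$. Markov's inequality gives $\Pr[X>\Lambda]\le3m^{-19}$.

**Lemma 3.4.** *Fix $I$ and suppose (1) holds. Then $\mathbb Ee^{2g_I(\hat r)}\le3e^4m$. If $X\le\Lambda$ and $I$ contains all levels with $g\le\Lambda$, then $h$ is accurate.*

*Proof.* We have
$$0\le h(\hat r)-h(r_I)\le-g_I(\hat r)+1+\frac X{2\Lambda}+\frac{g_I(\hat r)}{8\Lambda}.$$
Thus $2g_I(\hat r)\le4+X$, which gives the first claim. Under the hypotheses of the second claim, $g_I=g$, and accuracy follows from (1). ∎

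#### 3.2.1 Sampling Pairs

For each $i\in[k]$, consider an independent Poisson process of rate $\rho$ on $(0,\ln(d-i+1)]$. Label a point $z$ with the pair $(i,j)$, where $j=i-1+\lceil e^z\rceil$, and assign it the level $v(i,j)$. Its level is at most $r$ exactly when $z\le\ln n_i(r)$.

The number of points with level in $(a,b]$ is therefore Poisson with mean $\rho(f(b)-f(a))$. We can generate just those points in expected time $O(k+\rho(f(b)-f(a)))$, using exponential spacings on each interval $(\ln n_i(a),\ln n_i(b)]$.

For $I=\{a,\dots,b\}$, the procedure $\mathrm{Sketch}(I,\rho)$ builds a histogram of fresh points and returns
$$h(r)=\frac{\text{number of points with level in }(a,r]}{\rho}-r\qquad(r\in I).$$
Observe that $|f(r)-f(r_I)|\le|I|+g_I(r)$. So for any fixed $0<s\le\rho$, Lemma 2.4 gives
$$|h(r)-h(r_I)+g_I(r)|\le\frac Xs+\frac{s\,(|I|+g_I(r))}{\rho}\qquad(r\in I).\tag{2}$$

#### 3.2.2 Narrowing the Range of Levels

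The first estimator repeatedly discards unlikely levels and doubles its sampling rate.

> **Algorithm 1: Zoom**
>
> 1. Set $I\gets\{0,\dots,M\}$ and $\rho\gets8$.
> 2. While $|I|>\rho\Lambda$:
>    - Set $h\gets\mathrm{Sketch}(I,\rho)$.
>    - Keep the levels $r\in I$ with $h(r)\ge\max h-10|I|/\rho$.
>    - Replace $I$ by the smallest interval containing the kept levels, and double $\rho$.
> 3. Return $\mathrm{Sketch}(I,16\Lambda^2\rho)$.

Its cost depends on how far from $r^*$ the nearly optimal levels can lie. We measure this by
$$H=\max\Big\{1,\ \max_r\frac{(r-r^*)^2}{1+g(r)}\Big\}.$$

**Lemma 3.5.** *Zoom has risk at most $1/(4m^2)$. It takes expected time $O((m+H)\Lambda^2)$ and space $O(m)$.*

*Proof.* The loop has at most $\log_2m$ rounds. Consider one round, condition on the past, and put $\sigma=|I|/\rho>\Lambda$. Since $\rho\ge8$, (2) with $s=4$ gives
$$-\tfrac32g_I(r)-\tfrac X4-4\sigma\ \le\ h(r)-h(r_I)\ \le\ -\tfrac12g_I(r)+\tfrac X4+4\sigma.\tag{3}$$
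In the final sketch, $|I|\le\rho\Lambda$ and the rate is $16\Lambda^2\rho$, so (2) with $s=4\Lambda$ implies (1).

Call a sketch *good* if its variable $X$ is at most $\Lambda$. There are at most $m$ sketches, so all are good except with probability $3m^{-18}$.

**Accuracy.** Suppose a round is good and $I$ contains all levels with $g\le\Lambda$. Then $r_I=r^*$. By (3), each such level satisfies
$$\max h-h(r)\le\tfrac32\Lambda+\tfrac12\Lambda+8\sigma\le10\sigma,$$
so it is kept. By induction and Lemma 3.4, the output is accurate whenever all sketches are good.

**Risk.** In an arbitrary round, let $\delta\ge0$ be the decrease in $\max_I\psi$. If $r_I$ is kept, then $\delta=0$. Otherwise, a maximizer $r$ of $h$ is kept and has $h(r)-h(r_I)>10\sigma$. Then (3) gives
$$2\delta\le2g_I(r)\le X-24\sigma\le X-\Lambda .$$
Hence, conditionally on the past, $\mathbb Ee^{2\delta}\le1+3me^{-\Lambda}\le2$.

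For the output, $g(\hat r)$ is the sum of all these decreases and the final $g_I(\hat r)$. Iterated conditioning and Lemma 3.4 give $\mathbb Ee^{2g(\hat r)}\le m\cdot3e^4m$. By Cauchy–Schwarz, the risk is at most
$$(3e^4m^2\cdot3m^{-18})^{1/2}=3e^2m^{-8}\le1/(4m^2).$$

**Time.** Suppose the current round and all earlier rounds are good. Every kept level has $h(r)-h(r^*)\ge-10\sigma$, so (3) gives $1+g(r)\le29\sigma$. Both endpoints of the next interval $I'=\{a',\dots,b'\}$ are kept levels. Therefore
$$|I'|\le1+2\sqrt{29H\sigma}\le12\sqrt{H\sigma},\qquad f(b')-f(a')\le|I'|+29\sigma .$$

Put $B=\rho|I|$ and $B'=2\rho|I'|$. The first inequality gives $B'^2\le576HB$. Initially $B=8m$, so by induction $B$ and $B'$ are at most $\bar B=\max(8m,576H)$. The second inequality gives
$$2\rho\,(f(b')-f(a'))\le B'+58B\le59\bar B.$$
The first round uses at most $4M$ points in expectation. Thus, when preceded only by good sketches, each round costs $O(\bar B)$ in expectation, and the final sketch costs $O(\Lambda^2\bar B)$.

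After any history, $\rho\le8m$, so a sketch costs $O(m^2\Lambda^2)$ in expectation. Histories containing a sketch that is not good have probability at most $3m^{-18}$, and so contribute $O(1)$. Only the histograms are stored. ∎

Changing $\varepsilon$ tilts the log-weights of the losses by a linear function. The next lemma shows that few tilts leave them nearly flat over a long range. Appendix A has the proof.

**Lemma 3.6.** *Fix a dataset, $\varepsilon>0$ and $\gamma\in(0,1/2]$. If the privacy parameter is uniform on $[(1-\gamma)\varepsilon,\varepsilon]$, then $\mathbb EH=O(m\log(m)/\gamma)$.*

#### 3.2.3 Refining a Coarse Count

The second estimator does not depend on $H$. It counts sequences deterministically on a coarser grid, and uses sampling only for the discrepancy.

For an integer $L\ge1$, set $y_j=\lfloor x_j/L\rfloor$ and $p=\lceil M/L\rceil$. For $0\le u\le p$, define
$$\bar n_i(u)=|\{j\ge i:y_i-y_j\le u\}|,\qquad F(u)=\sum_{i\le k}\ln\bar n_i(u).$$

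**Lemma 3.7.** *Values $\tilde F(0),\dots,\tilde F(p)$ with $|\tilde F-F|\le1/4$ can be computed deterministically in time $O(d+(k\sqrt p+p)\log^2d)$ and space $O(d+m)$.*

The proof is in Appendix B.

The estimator *Coarse* computes $\tilde F$ and generates all the points of Section 3.2.1 at rate $\rho=32L\Lambda^2$. For $r<M$, let $P_r$ count the points whose label satisfies $v(i,j)>r$ and $y_i-y_j\le\lceil r/L\rceil$. Coarse returns
$$h(r)=\tilde F(\lceil r/L\rceil)-P_r/\rho-r\quad(r<M),\qquad h(M)=\psi(M).$$

**Lemma 3.8.** *Coarse has risk at most $1/(4m^2)$. Apart from computing $\tilde F$, it takes expected time $O(Lk\log^3d)$ and space $O(m)$. With $L=\lceil k^{1/3}\rceil$, its total expected time is $O(d+k^{4/3}\log^3d)$.*

*Proof.* Fix $r<M$, and put $u=\lceil r/L\rceil$ and $r'=\min(r+2L,M)$. We have
$$x_i-x_j\le r\ \Longrightarrow\ y_i-y_j\le u\ \Longrightarrow\ x_i-x_j\le r+2L .$$
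So $n_i(r)\le\bar n_i(u)\le n_i(r')$. The variable $P_r$ counts the points in the intervals $(\ln n_i(r),\ln\bar n_i(u)]$. It is therefore Poisson with mean $\rho\mu_r$, where
$$\mu_r=F(u)-f(r)\le f(r')-f(r)\le2L+g(r).$$

Lemma 2.4 with $s=4\Lambda$ now gives (1) on the full set of levels, with $C=0$. By Lemma 3.4 and Cauchy–Schwarz, the risk is at most $(3e^4m\cdot3m^{-19})^{1/2}\le1/(4m^2)$.

A point labeled $(i,j)$ is counted in $P_r$ exactly when $(y_i-y_j-1)L<r<v(i,j)$. This is an interval of levels, so a difference array processes each point in constant time. The expected number of points is at most $\rho M/2=O(Lk\log^3d)$. The last claim follows from Lemma 3.7 with $p=O(k^{2/3}\log d)$. ∎

### 3.3 Sampling a Level

We turn an estimate $h$ into an *envelope* for rejection sampling:
$$q(r)=w(\hat r)\exp\big(6-\min\{h(\hat r)-h(r),\Lambda\}\big).$$
This needs only one exact weight. For any positive vector $q$, define
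$$A(q)=\sum_r\min(w(r),q(r)),\qquad b(q)=\frac{Z}{A(q)}-1=\frac{\sum_r(w(r)-q(r))_+}{A(q)} .$$
Increasing $q$ can only increase $A(q)$ and decrease $b(q)$.

Rejection sampling with $q$ produces the distribution $\min(w,q)/A(q)$, so it omits the mass $(w-q)_+$. Algorithm 2 restores this mass in a rare branch that can afford to compute all the weights. It uses two independent envelopes. The first bounds the omitted mass, which keeps the Bernoulli factory cheap. The second makes the expected omitted mass small, whatever the first one is.

> **Algorithm 2: Sampling a level**
>
> 1. Draw an envelope $q_1$.
> 2. With probability $M/m$, draw a fresh envelope $q_2$ and set $q=q_1+q_2$. Repeatedly propose $r$ with probability proportional to $q(r)$, accepting with probability $\min(1,w(r)/q(r))$. Return the accepted level.
> 3. Otherwise, compute all of $w$. If $b(q_1)=0$, return a draw from $\pi$.
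> 4. Define a *trial* as follows: draw a fresh $q_2$, and succeed with probability $b(q_1+q_2)/b(q_1)$. Using trials as coin flips, apply Lemma 2.3 with $C=Mb(q_1)$.
> 5. On tails, return a draw from $\pi$. On heads, run fresh trials until one succeeds. With its $q_2$, return a level drawn proportionally to $(w-q_1-q_2)_+$.

**Lemma 3.9.** *Suppose estimates have risk at most $1/(2m^2)$ and take expected time $\tau$. Then Algorithm 2 samples exactly from $\pi$, in expected time $O(\tau+m)$.*

*Proof.* **Envelopes.** We first show that a single envelope satisfies
$$\mathbb E\,b(q)\le\frac1{2m},\qquad\mathbb E\,\frac{\|q\|_1}{A(q)}=O(1).\tag{4}$$

Suppose $h$ is accurate, and shift it so that $|h+g|\le1+g/\Lambda$ on $I$. Then $|h(\hat r)|\le1$. So $\hat g=h(\hat r)-h$ satisfies $|\hat g-g|\le2+g/\Lambda$ on $I$. In particular, $\hat g\ge\Lambda-3$ wherever $g>\Lambda$, and this also holds outside $I$. At every level, therefore,
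$$|\min(\hat g,\Lambda)-\min(g,\Lambda)|\le3 .$$
It follows that $g(\hat r)\le3$ and
$$w(r)\le q(r)\le e^9\big(w(r)+e^{-\Lambda}w(r^*)\big).$$
Hence $b(q)=0$ and $\|q\|_1/A(q)\le2e^9$.

For an arbitrary estimate, $A(q)\ge w(\hat r)$. This gives $b(q)\le me^{g(\hat r)}$ and $\|q\|_1/A(q)\le e^6m$. The probability of inaccuracy is at most the risk, so (4) follows.

**Exactness.** Condition on $q_1$. Write $q=q_1+q_2$, and take expectations over $q_2$. By (4),
$$\beta:=\mathbb E\,b(q)\le\mathbb E\,b(q_2)\le1/(2m).$$
If $b(q_1)>0$, a trial succeeds with probability $\beta/b(q_1)$. Since $M\beta\le1/2$, Lemma 2.3 applies, and it gives heads with probability $M\beta$.

Step 2 returns $r$ with probability
$$\frac Mm\,\mathbb E\,\frac{\min(w(r),q(r))}{A(q)} .$$
When $\beta>0$, the envelope of the successful trial in step 5 has density $b(q)/\beta$ with respect to the law of $q_2$. So the heads branch returns $r$ with probability
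$$\frac1m\cdot M\beta\cdot\mathbb E\left[\frac{b(q)}\beta\cdot\frac{(w(r)-q(r))_+}{b(q)A(q)}\right]=\frac Mm\,\mathbb E\,\frac{(w(r)-q(r))_+}{A(q)},$$
where outcomes with $b(q)=0$ contribute zero. When $\beta=0$, this branch is never taken, and the right side is also zero.

The two contributions sum to $\frac Mm\,\mathbb E[1/A(q)]\cdot w(r)$, which is proportional to $w(r)$. All other branches return a draw from $\pi$. The output therefore has law $\pi$.

**Time.** Each proposal in step 2 costs $O(m)$. Given the envelopes, the expected number of proposals is
$$\frac{\|q\|_1}{A(q)}\le\frac{\|q_1\|_1}{A(q_1)}+\frac{\|q_2\|_1}{A(q_2)},$$
which has mean $O(1)$ by (4).

Step 3 costs $O(km)$ and is reached with probability $1/m$. Given $q_1$, and given that step 4 is reached, it uses at most $1+19Mb(q_1)$ trials in expectation. Step 5 adds $M\beta\cdot b(q_1)/\beta=Mb(q_1)$ in expectation, or none if $\beta=0$. The unconditional expected number of trials is thus $O(1+\mathbb E\,b(q_1))=O(1)$. By Wald's identity, they cost $O(\tau+m)$ in expectation. ∎

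### 3.4 Sampling a Sequence

Let $G(v)=\sum_{r=v}^Me^{-r}$, so that $e^{-v}\le G(v)\le2e^{-v}$.

**Lemma 3.10.** *Draw $r\sim\pi$, draw a uniform sequence $S$ with $v(S)\le r$, and accept it with probability $e^{-\lambda\ell(S)-1}/G(v(S))$. Acceptance has probability at least $e^{-2}/4$, and an accepted sequence has the law of $\mathrm{Joint}_\varepsilon$.*

*Proof.* The acceptance ratio is at most one by Lemma 3.1. A sequence $S$ is proposed with probability
$$\sum_{r\ge v(S)}\frac{\pi(r)}{N(r)}=\frac{G(v(S))}Z.$$
So it is proposed and accepted with probability $e^{-\lambda\ell(S)-1}/Z$, as required.

If $r<M$, Lemma 3.1 shows that the ratio is at least $e^{-2}/2$. Finally, $\pi(M)\le1/2$ because $w(M)\le w(0)$. ∎

### 3.5 Overall Algorithm

> **Algorithm 3: Sampling Joint**
>
> 1. Round and order the counts as in Section 3.1.
> 2. Draw a level with Algorithm 2. Whenever it needs an estimate, alternate the steps of Zoom and of Coarse with $L=\lceil k^{1/3}\rceil$, and use the one that finishes first.
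> 3. Propose a sequence as in Lemma 3.10. Output it if it is accepted, and otherwise return to step 2.

**Theorem 3.11.** *For every dataset and every $\varepsilon>0$, Algorithm 3 samples exactly from $\mathrm{Joint}_\varepsilon$. It uses space $O(d+k\log d)$ and expected time*
$$O\Big(d+\min\big\{k^{4/3}\log^3d,\ (k\log d+H)\log^2d\big\}\Big).$$

*Proof.* Imagine running both estimators to completion. The nonnegative variable that defines the risk of the chosen estimate is at most the sum of the corresponding variables for the two estimators. By Lemmas 3.5 and 3.8, the chosen estimate has risk at most $1/(2m^2)$. Its expected time is at most a constant times the smaller of their expected times.

Lemma 3.9 now shows that step 2 samples $\pi$. Lemma 3.10 gives the output law and shows that $O(1)$ repetitions suffice in expectation. Wald's identity gives the time bound. At any moment we store the items, a constant number of vectors of length $m$, and the workspace of Lemma 3.7. ∎

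**Corollary 3.12.** *Let $\gamma\in(0,1/2]$. Draw $\varepsilon'$ uniformly from $[(1-\gamma)\varepsilon,\varepsilon]$ and run Algorithm 3 with parameter $\varepsilon'$. This mechanism is $\varepsilon$-DP, even if $\varepsilon'$ is published. On every dataset:*

1. *Its expected time is $O(d+k\log^4(d)/\gamma)$.*
2. *Its loss is stochastically no larger than that of $\mathrm{Joint}_{(1-\gamma)\varepsilon}$. In particular, the loss is at most $2(k\ln d+5)/((1-\gamma)\varepsilon)$ with probability at least $99/100$.*

*Proof.* The parameter $\varepsilon'\le\varepsilon$ is independent of the data, so privacy follows from Lemma 2.2. Theorem 3.11 and Lemma 3.6 give the time bound. For each $\varepsilon'$, the likelihood ratio of $\mathrm{Joint}_{\varepsilon'}$ to $\mathrm{Joint}_{(1-\gamma)\varepsilon}$ is a nonincreasing function of the loss. This implies the stochastic ordering, and Lemma 2.2 gives the last claim. ∎

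## 4 Conclusion

Exact sampling of Joint does not require exact counts of the sequences at every loss. Estimates, together with a rare correction, give expected time $O(d+k^{4/3}\log^3k)$. Giving up a random one percent or less of the privacy budget reduces this to $O(d+k\log^4k)$ on every dataset. The best worst-case exponent for fixed $\varepsilon$ remains open, as does a finite-precision implementation that is safe against timing attacks.

## A Proof of the Bound for a Random Privacy Parameter (Lemma 3.6)

The rounding depends on $\lambda$, so we compare $\psi$ with a function that does not. For $t\ge0$, let
$$\varphi(t)=\ln|\{S:\ell(S)\le t\}| .$$
This is a nondecreasing, right-continuous step function with values in $[0,M/2]$.

For $\mu>0$, let $T(\mu)$ be the smallest maximizer of $\varphi(t)-\mu t$. Comparison with $t=0$ gives $T(\mu)\le M/(2\mu)$. Adding the optimality inequalities for two values of $\mu$ shows that $T$ is nonincreasing.

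**A bound for each $\lambda$.** For $0<\eta\le1/2$, define
$$\Gamma(t)=\big[\varphi(T(\lambda))-\lambda T(\lambda)\big]-\big[\varphi(t)-\lambda t\big],\qquad D_\eta=\lambda\big[T((1-\eta)\lambda)-T((1+\eta)\lambda)\big].$$

By Lemma 3.1, $f(\lceil\lambda T(\lambda)\rceil)\ge\varphi(T(\lambda))$. Hence $\psi(r^*)\ge\varphi(T(\lambda))-\lambda T(\lambda)-1$. For $r<M$, put $t_r=(r+1)/\lambda$. The same lemma gives $\psi(r)\le\varphi(t_r)-\lambda t_r+1$. Therefore
$$\Gamma(t_r)\le g(r)+2 .$$

Optimality of $T^-=T((1-\eta)\lambda)$ gives, for every $t$,
$$\eta\lambda(t-T^-)\le[\varphi(T^-)-\lambda T^-]-[\varphi(t)-\lambda t]\le\Gamma(t).$$
In the same way, $\eta\lambda\big(T((1+\eta)\lambda)-t\big)\le\Gamma(t)$. Applying these inequalities at $t_r$ and $t_{r^*}$ yields
$$|r-r^*|\le D_\eta+\frac{g(r)+4}\eta\qquad(r<M).\tag{5}$$

Write $z=|r-r^*|$ and $y=g(r)+4$, so that $z^2/(1+g(r))\le4z^2/y$.

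- If $z\le4y$, then $4z^2/y\le16M$. This case includes $r=M$, since $g(M)\ge M/2$.
- If $z>4y$, choose a power of two $\eta$ with $2y/z\le\eta<4y/z$. Then $1/M\le\eta\le1/2$, and (5) gives $z\le2D_\eta$. So $4z^2/y\le32D_\eta/\eta$.

Summing over the at most $\log_2M$ powers of two in $[1/M,1/2]$, we get
$$H\le16M+32\sum_\eta\frac{D_\eta}\eta .\tag{6}$$

**Averaging.** Let $\lambda$ be uniform on $[\lambda_1,\lambda_0]$, where $\lambda_0=\varepsilon/2$ and $\lambda_1=(1-\gamma)\lambda_0$. Put $U(s)=T(e^s)$, $a=\ln(1-\eta)$ and $b=\ln(1+\eta)$. Then $b-a\le3\eta$. The function $U$ is nonincreasing and integrable at $+\infty$. Substituting $\lambda=e^s$ gives
$$\int_{\lambda_1}^{\lambda_0}D_\eta\,d\lambda\le\lambda_0^2\int_{\ln\lambda_1}^\infty\big(U(s+a)-U(s+b)\big)\,ds=\lambda_0^2\int_{\ln\lambda_1+a}^{\ln\lambda_1+b}U(s)\,ds .$$
On the last interval $e^s\ge\lambda_0/4$, so $U(s)\le2M/\lambda_0$. The right side is therefore at most $6\eta M\lambda_0$.

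Dividing by $\gamma\lambda_0$ gives $\mathbb E[D_\eta/\eta]\le6M/\gamma$. With (6), this proves the lemma. ∎

## B Computing the Coarse Counts (Lemma 3.7)

Let $\omega(t)=\ln(1+1/t)$. Since $\ln n=\sum_{t=1}^{n-1}\omega(t)$,
$$F(u)=\sum_{i\le k}\ \sum_{j>i:\ y_i-y_j\le u}\omega(j-i).\tag{7}$$
It suffices to find, for each $u\in\{0,\dots,p\}$, the total weight of the pairs with $y_i-y_j=u$, and then take prefix sums. We may make an error of $1/(4dk)$ per pair.

**Separating the weights.** Call a rectangle $I\times J$ of index pairs *separated* if there are $i_0$ and $\sigma$ with $0\le i-i_0<\sigma$ and $j-i_0\ge2\sigma$ throughout the rectangle. Writing $D=j-i_0$ and expanding the logarithms gives
$$\omega(j-i)=\ln\frac{D+1}D+\sum_{n\ge1}\frac1n\Big(\frac{i-i_0}\sigma\Big)^n\Big[\Big(\frac\sigma D\Big)^n-\Big(\frac\sigma{D+1}\Big)^n\Big].\tag{8}$$
The $n$th term lies in $[0,2^{-n}]$, so $O(\log d)$ terms give the required precision.

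Each term is a function of $i$ times a function of $j$. Sum the row factors by the value of $y_i$, and the column factors by the value of $y_j$. The contributions of this term to all differences $y_i-y_j$ are then the convolution of the two vectors, with one of them reversed.

**Pairs with $j>2k$.** These form a single separated rectangle, with $i_0=1$ and $\sigma=k$. All its columns have $y_j\in[y_k-p,y_k]$, and only rows with $y_i\in[y_k,y_k+p]$ contribute.

Columns with equal $y_j$ form runs, which we find once in time $O(d)$. The column factors in (8) telescope along each run. Each term therefore costs $O(k+p\log d)$ with the fast Fourier transform (FFT). The total is $O(d+(k+p\log d)\log d)$.

**Pairs with $j\le2k$.** We handle the pairs with $j=i+1$ directly. For each scale $\sigma=1,2,4,\dots$, split the indices into aligned blocks of length $\sigma$. Each remaining pair has a unique largest scale at which its block numbers differ by at least two. At that scale they differ by two or three.

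This partitions the remaining pairs into separated rectangles on $O(\log d)$ scales. At each scale, every index lies in $O(1)$ rectangles.

Split each side of a rectangle into *chunks* according to $\lfloor y/p\rfloor$. Only chunks whose numbers differ by $0$ or $1$ can contribute. So each chunk is in at most two relevant chunk pairs of its rectangle, and a linear scan lists these pairs. Their sizes sum to $O(k)$ at each scale.

Consider a chunk pair with $s$ indices in total.

- If $s\le\sqrt p\log d$, we enumerate its index pairs in time $O(s^2)$.
- Otherwise we use (8) and FFTs of length $O(p)$, in time $O(s\log d+p\log^2d)$.

Both costs are $O(s\sqrt p\log d)$. Summing over chunk pairs and scales gives $O(k\sqrt p\log^2d)$. Processing one term and one chunk pair at a time gives the space bound. ∎

The large chunk pairs can be processed faster with the following deterministic algorithm, which uses fast matrix multiplication. Below, $\tilde O$ hides polylogarithmic factors.

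**Lemma B.1** ([FJPU26, Theorem 1.2], over the reals). *For every $\delta>0$ there is an $\eta>0$ with the following property. Given $K$ pairs of vectors of length $p$, in sparse form with $t$ nonzero entries in total, the sum of their $K$ convolutions can be computed in time $\tilde O((t+p)p^\delta+Kp^{1-\eta})$.*

**Corollary B.2.** *There is a constant $c>0$ such that, for every dataset and every $\varepsilon$, $\mathrm{Joint}_\varepsilon$ can be sampled exactly in expected time $O(d+k^{4/3-c})$.*

*Proof.* Take $\delta=1/4$, and decrease $\eta$ if necessary so that $\eta\le1/2$. Put $\beta=(1-\eta)/2\in[1/4,1/2)$.

Enumerate the chunk pairs of size at most $p^\beta$ directly. At each scale, $O(k/p^\beta)$ chunk pairs remain. For a fixed scale, term of (8) and difference of chunk numbers, they contribute one sum of convolutions with $O(k)$ nonzero entries. By Lemma B.1, we obtain $\tilde F$ in time $O(d)+\tilde O((k+p)p^\beta)$.

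Now take $L=\lceil k^{\beta/(1+\beta)}\rceil$ and apply Lemmas 3.8–3.10. The expected time is
$$O\big(d+k^{1+\beta/(1+\beta)}\log^{O(1)}d\big),$$
and $\beta/(1+\beta)<1/3$. If $d\ge k^2$, the first term dominates. Otherwise a slightly larger exponent of $k$ absorbs the logarithms. ∎

## C An Obstacle for a Fixed Privacy Parameter

Consider the following inner product problem. The input consists of vectors $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\{0,1\}^{n^2}$ and a threshold $\theta\in[0,n^2]$. The task is to decide whether $\max_{a,b}\langle\alpha_a,\beta_b\rangle$ is at least $\theta+12n\ln n$ or at most $\theta-12n\ln n$.

The input has size $\Theta(n^3)$, and exhaustive search takes time $O(n^4)$. We know of no nearly linear algorithm for it. The next result is a reduction from this problem, and is not an unconditional lower bound.

**Proposition C.1.** *Let $\kappa\ge1$. Suppose $\mathrm{Joint}_2$ with $d=k$ can be sampled in expected time $\tilde O(k^\kappa)$ on every dataset. Then the inner product problem can be solved in expected time $\tilde O(n^{3\kappa})$, with error probability $O(1/n)$.*

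*Proof.* Draw $S$ from $\mathrm{Joint}_2$, and let $t$ be $\ell(S)$ plus an independent standard exponential variable. The density of $t$ is proportional to $e^{\Psi(t)}$, where $\Psi(t)=\varphi(t)-t$. As in (7),
$$\varphi(t)=\sum_{i<j:\ c_i-c_j\le t}\omega(j-i).$$
We build the counts in clusters, shifted to be nonnegative and separated by a sufficiently large polynomial in $n$. Values of $t$ beyond that separation have total mass at most $1$ under $e^\Psi$. For all smaller $t$, only pairs within a cluster contribute.

**Encoding the vectors.** Let $Q=5n^3$. For each coordinate $l\in[n^2]$, create a cluster with the following relative counts:

- upper items $Q+3na+n(1-\alpha_a(l))$, for $a\in[n]$;
- $n$ middle items at $0$;
- lower items $-Q-3n^2(b-1)-n(1-\beta_b(l))$, for $b\in[n]$.

Identify $(a,b)$ with $s=a+n(b-1)\in[n^2]$, and put $t_s=2Q+3ns$ for $0\le s\le n^2$. Upper item $a$ and lower item $b$ differ in count by $t_s+n(2-\alpha_a(l)-\beta_b(l))$. Their weight is $\omega_s=\omega(n+a+b-1)\in[1/(3n),1/n]$. All other pairs in the cluster differ by less than $t_0$.

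Let $K_0$ be the total weight of these other pairs over all clusters. Set $\omega_0=0$ and $K_s=K_0+n^2\sum_{s'<s}\omega_{s'}$. These numbers do not depend on the vectors. The clusters contribute $K_s+\omega_s\langle\alpha_a,\beta_b\rangle$ to $\varphi(t_s)$, and their total weight is $B=n^2\ln((3n)!)$.

**Flattening.** A two-item cluster with gap $t_s$ adds $\ln2$ to $\varphi$ from $t_s$ onward. The numbers
$$J_s=B+t_s-K_s-\omega_s\theta$$
are positive and increasing, because $J_0>0$ and $J_{s+1}-J_s\ge3n-n-n$. Add two-item clusters with gaps in $\{t_0,\dots,t_{n^2}\}$, so that exactly $\lceil J_s/\ln2\rceil$ of them have gap at most $t_s$.

The dataset now has $k=O(n^3\log n)$ items. Moreover, $\Psi(t_0)\in[B,B+1]$, and for $s\ge1$,
$$0\le\Psi(t_s)-B-\omega_s\big(\langle\alpha_a,\beta_b\rangle-\theta\big)\le1 .$$

**Deciding.** For $t<t_0$ we have $\Psi(t)\le B$. After each $t_s$, the function $\varphi$ is constant for a length $n$. It then grows by at most $n$ before $t_{s+1}$, or before the cluster separation when $s=n^2$. The mass of this stretch is therefore between $e^{\Psi(t_s)}/2$ and $O(n)e^{\Psi(t_s)}$.

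It follows that $\{t<t_1\}$ has mass between $e^B/2$ and $O(n^3)e^B$. In the first case of the problem, $\{t\ge t_1\}$ has mass at least $n^4e^B/2$. In the second case it has mass $O(e^B/n)$. Comparing $t$ with $t_1$ decides the instance with error probability $O(1/n)$. ∎
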